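# The Hardest Pair of Distributions for Testing Grainedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution is $m$-grained if all its probabilities are integer multiples of $1/m$. Goldreich and Ron proved their lower bound for testing this property by exhibiting one $m$-grained distribution and one far distribution that have the same first $k$ collision probabilities, for $k=O(\log m)$. We determine how hard such a pair can be.

For distributions over $[m]$ and every sufficiently small distance $\epsilon$, the largest possible $k$ is $\Theta(\min\{(m/\epsilon)^{1/3},\sqrt m\})$. For a small constant $\epsilon$ and $Cm^{1/3}\le s\le m/(C\ln m)$, where $C$ is a suitable constant, the best label-invariant algorithm with $s$ samples distinguishes the hardest pair with gap $\exp(-\Theta(\sqrt{(m/s)\ln(s^3/m)}))$. This yields bounds, tight up to a constant in the exponent, for testing grainedness from independently relabeled batches of samples. We also show that, for $k<n$, the first $k$ collision probabilities determine a distribution over $[n]$ up to relabeling with worst-case error $\Theta(\min\{1,\sqrt{n/k^3}\})$.

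## 1 Introduction

This paper asks how closely a distribution that is far from grained can imitate a grained one when the names of the sampled elements are hidden. We construct pairs for which the imitation is perfect for polynomially many samples. For larger samples, we construct pairs that can be told apart only with a tiny gap. We also prove that both constructions are essentially optimal. We start with the relevant notions.

### 1.1 Hard pairs at a glance

Throughout, distance means total variation distance. A distribution $P$ is *$m$-grained* if $m\cdot P(i)$ is an integer for every $i$ (see [6]). A tester for this property must accept $m$-grained distributions and reject those at distance greater than $\epsilon$ from all of them, each with probability at least $2/3$.

An algorithm is *label-invariant* if it sees only the *equality pattern* of its samples, that is, which samples are equal to which. Testers of grainedness may be assumed to be of this form [3]. Let $\mathrm{gap}_s(P,Q)$ be the largest difference between the acceptance probabilities of such an algorithm on $s$ samples of $P$ and on $s$ samples of $Q$. This equals the distance between the distributions of the two equality patterns.

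We call $P$ and $Q$ *$k$-twins* if they have the same $j$-way collision probabilities for all $j\le k$:
$$\sum_i P(i)^j=\sum_i Q(i)^j\qquad\text{for every } j\in[k].$$
The probability of an equality pattern of $s$ samples is a symmetric polynomial of degree $s$, and hence a polynomial in the first $s$ power sums. Therefore $\mathrm{gap}_s(P,Q)=0$ if and only if $P$ and $Q$ are $s$-twins.

**Definition 1** (hard pairs): *An* $(m,\epsilon)$-pair *consists of distributions $P$ and $Q$ over $[m]$ such that $P$ is $m$-grained and $Q$ is $\epsilon$-far from being $m$-grained.*

1. *$\kappa(m,\epsilon)$ is the largest $k$ for which some $(m,\epsilon)$-pair consists of $k$-twins.*
2. *$\gamma(m,\epsilon,s)$ is the infimum of $\mathrm{gap}_s(P,Q)$ over all $(m,\epsilon)$-pairs.*

Both quantities refer to two fixed distributions, rather than to two random ensembles of distributions.

### 1.2 Our results

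Building on [12], Goldreich and Ron [7] showed that testing $m$-grainedness requires $\Omega(m^c)$ samples for every constant $c<1$. Their main lemma gives $(t-2)$-twins $P,Q$ such that $P$ is $m$-grained and $Q$ is $1/3t$-far from being so. Thus the number of matched collision probabilities is linear in $1/\epsilon$. Their $Q$ is $2m$-grained, and we show in Appendix A that this alone limits the number to $\log_2m+1$.

Without that restriction, polynomially many collision probabilities can be matched, even at constant distance.

**Theorem 2** (perfect indistinguishability): *There is a constant $\epsilon_0>0$ such that, for all sufficiently large $m$ and every $\epsilon\in(0,\epsilon_0]$,*
$$\kappa(m,\epsilon)=\Theta\left(\min\{(m/\epsilon)^{1/3},\sqrt m\}\right).$$
*The hidden constants are absolute, and the upper bound holds over every finite domain.*

Canonne, Sen and Yang [4] proved the conjecture of [7] that $\Omega(m/\log m)$ samples are required for constant $\epsilon$, matching the upper bound of [14]. That result concerns the number of samples at which a constant gap becomes possible. The next theorem determines the gap of the hardest pair across the range between this threshold and the one of Theorem 2.

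**Theorem 3** (the smallest distinguishing gap): *For every constant $\epsilon\in(0,\epsilon_0]$ there is a constant $C$ such that, for all sufficiently large $m$ and all $Cm^{1/3}\le s\le m/(C\ln m)$,*
$$\gamma(m,\epsilon,s)=\exp(-\Theta(\Lambda)),\qquad\text{where}\quad\Lambda=\sqrt{\frac ms\cdot\ln\frac{s^3}{m}}\,.$$

The upper end of this range recovers the lower bound of [4]. The rest of the range has a direct meaning for testers too. Suppose that the samples arrive in independent *batches* of size $s$, and that each batch is relabeled by a fresh random permutation. This happens, for example, when identifiers are hashed with a key that is replaced periodically. The tester then sees only the equality pattern within each batch.

**Corollary 4** (testing from relabeled batches): *If $s\le\kappa(m,\epsilon)$, then no number of batches of size $s$ suffices for testing $m$-grainedness of distributions over $[m]$. For $\epsilon$, $m$ and $s$ as in Theorem 3, the optimal number of batches is $\exp(\Theta(\Lambda))$.*

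For example, for $s=\sqrt m$, the bound of [4] implies that $\Omega(\sqrt m/\log m)$ batches are needed, whereas the true number is $\exp(\Theta(m^{1/4}\sqrt{\log m}))$. In general, polynomially many batches suffice only if each single batch has size $\Omega(m/\log m)$.

Finally, no other label-invariant property admits pairs that are substantially harder in the sense of Theorem 2 at constant distance. Define the *distance up to relabeling* between $P$ and $Q$ as the smallest distance between $Q$ and a relabeling of $P$.

**Theorem 5** (arbitrary distributions): *For $1\le k<n$, the largest distance up to relabeling between $k$-twins over $[n]$ is $\Theta(\min\{1,\sqrt{n/k^3}\})$.*

So $n$ collision probabilities are needed to determine the histogram exactly, but $\Theta(n^{1/3})$ determine it up to a small constant error. The proof appears in Appendix B.

**Other related work.** Fixed pairs with matching moments were analyzed in [12, 15]. The resulting bound on the gap, as used in [7], includes a term linear in $s/m$, and so it cannot yield Theorem 3. Another standard method draws the probabilities of the elements independently from random variables with matching moments (see, e.g., [16]). There the collision probabilities agree only in expectation.

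Regarding Theorem 5, Gates [5] shows that finitely many collision probabilities do not determine the entropy exactly. The general $O(1/k)$ bound on the earth-mover distance between probability measures on $[0,1]$ that share $k$ moments [10] gives only $O(n/k)$ in our setting.

## 2 Proof of Theorem 2

We measure probabilities in units of $1/m$, and call $m\cdot P(i)$ the *weight* of $i$. In [7], the possible weights are fixed and one solves for the number of elements of each weight. We instead fix the numbers of elements and let the weights move. Starting from integer weights, we follow a curve along which the first $k$ power sums stay constant.

**Lemma 6** (main lemma): *There are constants $C_0\ge1$ and $\eta\in(0,1/8]$ such that the following holds for all integers $W\ge1$ and $k\ge N\ge100$. For some $n\le C_0(W+k)$, there are continuously differentiable functions $y_1,\ldots,y_n:[0,\eta]\to(0,101k^2/N]$, with $|y_i'|\le1/8\eta$, such that:*

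1. *All $y_i(0)$ are integers, and $\sum_iy_i(0)\le C_0\cdot(WN+k^3/N)$.*
2. *For every $j\in[k]$, the sum $\sum_iy_i(t)^j$ does not depend on $t$.*
3. *At least $W$ indices satisfy $y_i(\eta)=y_i(0)+\eta$.*

Level sets of weighted power sums are classical objects [2], and their tangent directions are given by the coefficients of a divided difference. Our task is to choose the starting weights so that many elements move by a constant amount while the total weight stays small. The quadratic spacing used below is inspired by Špalek's dual polynomial for OR [13].

**Proof:** We call the starting weights *nodes*. Let $g_l=100l^2/N$ for $l\in\{0,\ldots,k\}$.

*Low nodes:* The odd numbers $1,3,\ldots,2N+1$.

*High nodes:* The numbers $b_l=\lceil g_l\rceil$ for $N<l\le k$.

Note that $\sum_{l>N}1/g_l\le1/100$, and that $b_l$ is at distance at least $g_l/2$ from every low node. Let $B$ be the set of these $k+1$ nodes. For $a\in B$, let $\beta(a)=1/\prod_{b\in B\setminus\{a\}}|a-b|$.

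**Claim 7** (the dominant node): *The maximum of $\beta$ is attained at a low node $a^*=2j^*+1$ such that $N/3\le j^*\le3N/4$.*

**Proof:** Let $\Gamma=\prod_{l=N+1}^kg_l$. Then $1/\beta(1)\le2^NN!\,\Gamma$.

Consider a high node $b_i$. The product of its distances to the low nodes is at least $(g_i/2)^{N+1}\ge2^{-N-1}\prod_{l=0}^N|g_i-g_l|$. For any other high node $b_l$ we have $|g_i-g_l|\ge2$, and so
$$|b_i-b_l|\ge|g_i-g_l|-1\ge|g_i-g_l|\cdot e^{-2/|g_i-g_l|}.$$
Also, $\sum_{l\ne i}2/|g_i-g_l|\le\frac N{50}\sum_{l\ne i}(l-i)^{-2}\le N/10$. Since
$$\prod_{l\in\{0,\ldots,k\}\setminus\{i\}}|i^2-l^2|=\frac{(k-i)!\,(k+i)!}2\ge\frac{(k!)^2}2,$$
we get $1/\beta(b_i)\ge2^{-N-2}e^{-N/10}(100/N)^N(N!)^2\,\Gamma$. Using $N!\ge(N/e)^N$ gives $\beta(1)/\beta(b_i)\ge\frac14(25/e^{1.1})^N>1$. Hence the maximum is attained at a low node.

For $0\le j<N$,
$$\frac{\beta(2j+3)}{\beta(2j+1)}=\frac{N-j}{j+1}\cdot\prod_{l=N+1}^k\left(1+\frac2{b_l-2j-3}\right),$$
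and the last product lies in $[1,e^{0.04}]\subset[1,2]$. Comparing the maximum with its neighbors gives $(N-1)/2\le j^*\le2(N+1)/3$. ■

To make the coefficients decay away from $a^*$, we add five *extra nodes*: the even numbers $a^*+1,a^*+3,\ldots,a^*+9$. Let $A$ be the resulting set of $k+6$ nodes. For $a\in A$, define
$$\rho(a)=1+|a-a^*|,\qquad\omega(a)=\prod_{b\in A\setminus\{a\}}(a-b),\qquad\sigma(a)=\sum_{b\in A\setminus\{a\}}\frac1{a-b}.$$

**Claim 8** (decay): *For every $a\in A$, it holds that $|\sigma(a)|=O(\rho(a))$ and $|\omega(a^*)/\omega(a)|=O(\rho(a)^{-5})$.*

**Proof:** Suppose first that $\rho(a)\le N/4$. By Claim 7, $[a-N/4,a+N/4]\subseteq[1,2N+1]$. The low nodes in this interval are symmetric about $a$, so their contributions to $\sigma(a)$ cancel. The other low nodes, the high nodes and the extra nodes contribute $O(1)$ in total.

If $\rho(a)>N/4$, then $\max\{2a,2N+1\}=O(\rho(a))$. Each node up to this value contributes at most 1 in absolute value, and the remaining nodes contribute at most $\sum_{l>N}2/g_l$ in total. This proves the first bound.

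For $a\in B$, the second bound holds because $\beta(a)\le\beta(a^*)$ and the product of the distances from $a$ to the extra nodes is $\Theta(\rho(a)^5)$. For an extra node $a=a^*+u$, we have
$$\left|\frac{\omega(a)}{\omega(a^*)}\right|=\prod_{b\in A\setminus\{a,a^*\}}\left|1+\frac u{a^*-b}\right|.$$
There are $O(1)$ factors with $|a^*-b|\le18$, and each is at least $1/18$. The logarithms of the other factors sum to $u\cdot\sigma(a^*)+O(1)=O(1)$. Hence the product is $\Omega(1)$. ■

**The curve.** Consider the box of all $z\in\mathbb R^A$ such that $\delta_a=z_a-a$ satisfies $|\delta_a|\le\rho(a)^{-2}/8$ for every $a$. Let $\omega_a(z)=\prod_{b\ne a}(z_a-z_b)$. Within the box,
$$\ln\frac{\omega_a(z)}{\omega(a)}=\sum_{b\ne a}\ln\left(1+\frac{\delta_a-\delta_b}{a-b}\right)=\delta_a\sigma(a)-\sum_{b\ne a}\frac{\delta_b}{a-b}+O(1)=O(1),\tag{1}$$
where we used Claim 8, $\sum_b|\delta_b|=O(1)$, and $\sum_{b\ne a}(a-b)^{-2}=O(1)$.

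Let $w_a=\lceil W\rho(a)^{-3}\rceil$, and consider the differential equation
$$z_a'(t)=\frac W{w_a}\cdot\frac{\omega_{a^*}(z(t))}{\omega_a(z(t))},\qquad z_a(0)=a.\tag{2}$$
Its right-hand side is smooth in a neighborhood of the box. By Eq. (1) and Claim 8, within the box $|z_a'|\le C_1\rho(a)^{-2}$ for an absolute constant $C_1\ge1$. Hence the solution exists and stays in the box until time $\eta=1/8C_1$.

Let $y_1,\ldots,y_n$ consist of $w_a$ copies of $z_a$ for each $a\in A$. Then $n=O(W+k)$, and the stated bounds on $y_i$ and $y_i'$ hold. Item 1 follows from
$$\sum_aw_a\cdot a\le\sum_aa+W\sum_a\frac{a^*+\rho(a)}{\rho(a)^3}=O(k^3/N+WN).$$
Item 3 holds because $w_{a^*}=W$ and $z_{a^*}'=1$. For Item 2, the derivative of $\sum_aw_az_a^j$ equals
$$jW\omega_{a^*}(z)\cdot\sum_a\frac{z_a^{j-1}}{\omega_a(z)}.$$
By Lagrange interpolation, the last sum is the coefficient of $x^{|A|-1}$ in the polynomial $x^{j-1}$, which is zero for $j\le k$. ■

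**The actual pair.** Since $\kappa(m,\epsilon)$ is non-increasing in $\epsilon$, it suffices to prove the lower bound for $\epsilon\ge1/\sqrt m$. Let $c=\eta/16C_0$ and $\epsilon_0=c/100$. Apply Lemma 6 with
$$W=\lceil3\epsilon m/\eta\rceil,\qquad N=\lfloor c/\epsilon\rfloor,\qquad k=\lfloor c\,(m/\epsilon)^{1/3}\rfloor.\tag{3}$$
Then $k\ge N\ge100$. Also $C_0WN\le m/4$ and $C_0k^3/N\le2C_0c^2m\le m/4$, so the total weight is at most $m/2$.

Let $P(i)=y_i(0)/m$ and $Q(i)=y_i(\eta)/m$, and give the remaining probability to one more element. The weights in $P$ are positive integers, so $P$ is $m$-grained and at most $m$ elements are used. By Item 2, $P$ and $Q$ are $k$-twins. By Item 3, the distance of $Q$ from every $m$-grained distribution is at least $W\eta/2m>\epsilon$.

**Optimality.** Write $x_i=mP(i)$ and $y_i=mQ(i)$, and let $d(y)$ be the distance from $y$ to the nearest integer.

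**Claim 9** (light elements account for the distance): *If $Q$ is $\epsilon$-far from being $m$-grained, then $\sum_{i:y_i\le1/\epsilon}d(y_i)>\epsilon m/2$.*

**Proof:** Let $D=\sum_id(y_i)$. Round each $y_i$ to the nearest integer, and then restore the sum $m$ by at most $D$ unit changes. This gives an $m$-grained distribution at distance at most $D/m$ from $Q$, so $D>\epsilon m$. Fewer than $\epsilon m$ indices have $y_i>1/\epsilon$, and each contributes at most $1/2$ to $D$. ■

**Lemma 10** (the upper bound): *Let $P$ and $Q$ be $k$-twins over a finite domain, such that $P$ is $m$-grained and $Q$ is $\epsilon$-far from being $m$-grained. Then $k=O(\min\{(m/\epsilon)^{1/3},\sqrt m\})$.*

**Proof:** It suffices to find a polynomial $F$ of the stated degree such that $\sum_iF(x_i)\ne\sum_iF(y_i)$.

The $x_i$'s take at most $\sqrt{2m}+1$ distinct values. The product of $(x-v)^2$ over these values $v$ is non-negative, vanishes on every $x_i$, and is positive on some $y_i$. Hence $k=O(\sqrt m)$, and we may assume that $K=\lceil1/\epsilon\rceil\le\sqrt m$.

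Let $H=(m^2/K)^{1/3}\ge\sqrt m$, $J=100K$, and $q=\lceil\sqrt{2H/K}\rceil$. We use three polynomials.

1. Let $R(x)=\prod_{i:x_i>2H}(1-x/x_i)$. It has degree at most $m/2H$ and maps $[0,2H]$ to $[0,1]$. For $y\in[0,K]$, each factor is at least $e^{-K/H}$, and so $R(y)\ge e^{-K}$.

2. Let $S$ be the polynomial of degree $q-1$ defined by the Fejér kernel,
$$S(q^2K\sin^2\theta)=\left(\frac{\sin q\theta}{q\sin\theta}\right)^2.$$
Then $0\le S(x)\le K/x$ on $(0,2H]$. A point $y\in[0,K]$ corresponds to $0\le\theta\le\pi/2q$, and so $S(y)\ge4/\pi^2>1/3$.

3. Let $L(x)=\prod_{j=1}^J(1-x/j)$. For an integer $x>J$, we have $|L(x)|=\binom{x-1}J\le(ex/J)^J$. For $y\in(0,K]$, we have $|L(y)|\ge4^{-J}d(y)/y$. Indeed, if $y<1$, then $L(y)\ge(1-y)/J\ge d(y)/2Jy$. If $a=\lfloor y\rfloor\ge1$, then
$$|L(y)|\ge\frac{d(y)}2\cdot\frac{(a-1)!\,(J-a-1)!}{J!}\ge\frac{d(y)}{2^JJ^2}.$$

Let $h=(15S)^J\cdot R\cdot L$ and $F(x)=x\cdot h(x)^2$. The degree of $F$ is $O(\sqrt{KH}+m/H)=O((mK)^{1/3})$.

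Each positive $x_i$ is either a root of $h$ or an integer in $(J,2H]$. In the latter case, $|h(x_i)|\le(15eK/J)^J\le1/2K$. Thus $\sum_iF(x_i)\le m/4K^2$.

For $y\in(0,K]$, we have $|h(y)|\ge(5/4)^Je^{-K}d(y)/y\ge d(y)/y$. Since $F\ge0$ on $[0,\infty)$, the Cauchy–Schwarz inequality and Claim 9 give
$$\sum_iF(y_i)\ge\sum_{i:0<y_i\le K}\frac{d(y_i)^2}{y_i}>\frac{(\epsilon m/2)^2}m\ge\frac m{4K^2}.\qquad■$$

**Digest.** At most $k$ elements have weight above $m/k$, and a polynomial of degree $O(k)$ can vanish on all of them. On the remaining interval $[0,m/k]$, such a polynomial can separate consecutive integers up to weight about $k^2/(m/k)=k^3/m$. It must do so up to weight $1/\epsilon$, which explains the cube root.

## 3 Proof of Theorem 3

Let $\ell=\ln(s^3/m)\ge3\ln C$. We will use
$$\Lambda^3=m\,\ell^{3/2}e^{-\ell/2},\qquad\Lambda/s=\sqrt{\ell e^{-\ell}},\qquad\Lambda\ge\sqrt C\ln m.\tag{4}$$
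The inequality holds for $s=m/(C\ln m)$ and large $m$. It extends to the whole range because $\Lambda$ decreases with $s$ when $\ell\ge3$.

The *fingerprint* of a sample records, for each $j\ge1$, how many elements appear exactly $j$ times. Given the fingerprint, all consistent equality patterns are equally likely. Hence $\mathrm{gap}_s$ is also the distance between the distributions of the fingerprints. If the number of samples is $\mathrm{Poi}(\lambda)$, then the numbers of occurrences of the elements are independent, with distributions $\mathrm{Poi}(\lambda P(i))$.

### 3.1 A pair with a small gap

We add many common elements to both sides of the pair given by Lemma 6. These elements mask the differences that remain after the first $k$ power sums are matched.

Complex measures on fingerprints, with convolution as the product and with the $\ell_1$ norm, form a commutative Banach algebra. Let $e_j$ be the point mass on the fingerprint of a single element that appears $j$ times, so $e_0=1$ is the unit. For $z\in\mathbb C$, define
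$$\pi_j(z)=e^{-z}z^j/j!\qquad\text{and}\qquad U(z)=\sum_{j\ge0}\pi_j(z)\,e_j-1.$$
The function $U$ is entire, and $\|U'(z)\|\le2e^{2|z|}$. The fingerprint of $\mathrm{Poi}(\lambda)$ samples of $P$ has distribution $\prod_i(1+U(\lambda P(i)))$.

The next claim is an instance of Hoeffding's variance formula for U-statistics [9]. Related orthogonal expansions are used for randomly permuted samples in [8].

**Claim 11** (masking): *Let $\tau>0$, let $V\ge16k\,e^{9\tau}$ be an integer, and let $G=(1+U(\tau))^V$. Then $\|G\cdot U(z)^r\|\le2^{-r}$ for every $|z|\le2\tau$ and $r\in\{0,\ldots,k\}$.*

**Proof:** The case $r=0$ is trivial. Let $X_1,\ldots,X_{V+r}$ be independent $\mathrm{Poi}(\tau)$ variables, and let $\varphi(j)=(\pi_j(z)-\pi_j(0))/\pi_j(\tau)$. Then $\mathrm E[\varphi(X_1)]=0$. Since $\sum_j|\pi_j(z)|^2/\pi_j(\tau)=e^{|z-\tau|^2/\tau}$, we also have $\mathrm E[|\varphi(X_1)|^2]\le4e^{9\tau}$.

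For an $r$-subset $I\subseteq[V+r]$, consider the measure with density $\prod_{i\in I}\varphi(X_i)$ relative to the distribution of the $X_i$'s. Its image under the map from counts to fingerprints is $G\cdot U(z)^r$, whatever $I$ is. Hence the same holds for the average of these densities over all $I$. The densities are pairwise orthogonal. Bounding the $L_1$ norm of their average by its $L_2$ norm gives
$$\|G\cdot U(z)^r\|\le(4e^{9\tau})^{r/2}\binom{V+r}r^{-1/2}\le\left(\frac{4e^{9\tau}r}V\right)^{r/2}\le2^{-r}.\qquad■$$

**Lemma 12** (moving along the curve): *Let $G$ be as in Claim 11. Let $\mu_1,\ldots,\mu_n:[0,\eta]\to[0,\tau]$ be continuously differentiable, such that $\sum_i\mu_i(t)^j$ is constant for every $j\in[k]$. Let $\Pi(t)=\prod_i(1+U(\mu_i(t)))$. Then*
$$\|G\cdot\Pi(\eta)-G\cdot\Pi(0)\|\le10\,e^{4\tau}\,2^{-k}\sum_i\int_0^\eta|\mu_i'(t)|\,dt.$$

**Proof:** Fix $t$. Write $U_i=U(\mu_i)$, and let $\Pi_i$ be the product $\Pi$ without its $i^{\rm th}$ factor. Both $\Pi$ and $\Pi_i$ are probability measures, and so have norm 1. From $\Pi=\Pi_i\cdot(1+U_i)$ we get
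$$\Pi_i=\Pi\cdot\sum_{r=0}^{k-1}(-U_i)^r+\Pi_i\cdot(-U_i)^k.$$
Letting $E(z)=U'(z)\cdot G\cdot\sum_{r=0}^{k-1}(-U(z))^r$, it follows that
$$G\cdot\Pi'=\Pi\cdot\sum_i\mu_i'\,E(\mu_i)+\sum_i\mu_i'\,\Pi_i\cdot U'(\mu_i)\cdot G\cdot(-U_i)^k.\tag{5}$$
By Claim 11, the second term has norm at most $2e^{4\tau}2^{-k}\sum_i|\mu_i'|$.

Claim 11 also gives $\|E(z)\|\le4e^{4\tau}$ for $|z|\le2\tau$. By Cauchy's estimate, on $[0,\tau]$ the function $E$ differs from its Taylor polynomial of degree $k-1$ at 0 by at most $8e^{4\tau}2^{-k}$ in norm. This polynomial contributes nothing to Eq. (5), because $\sum_i\mu_i'\mu_i^j=0$ for $0\le j<k$. Integrating over $t$ completes the proof. ■

**Setting the parameters.** Let $\alpha\le1/12$ be a sufficiently small absolute constant. Apply Lemma 6 with $W$ as in Eq. (3), $N=100$, and $k=\lfloor\alpha\Lambda\rfloor$. By Eq. (4), $k\ge100$ for large $m$, and $k^3=O(\alpha^3m)$. Hence the total weight is again at most $m/2$.

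To both sides, add $V=\lfloor m/4k^2\rfloor$ elements of weight $2k^2$, and give any remaining weight to one more element. As in Section 2, the result is an $(m,\epsilon)$-pair $(P,Q)$.

Consider $\mathrm{Poi}(2s)$ samples. Let $\mu_i=2sy_i/m$, and let $\tau=4sk^2/m\le4\alpha^2\ell$ be the expected count of each of the $V$ added elements. Then $\mu_i\le\tau$ and $\sum_i\int|\mu_i'|\le s$. Moreover,
$$\frac{16k\,e^{9\tau}}V\le\frac{128k^3e^{\ell/4}}m\le128\alpha^3\ell^{3/2}e^{-\ell/4}\le1,$$
so Lemma 12 applies, and $e^{4\tau}\le V\le m$. The last element only convolves both sides with the same probability measure. Thus the two fingerprint distributions differ by at most $10m^22^{-k}$ in $\ell_1$ norm.

An algorithm for $s$ samples can be run on the first $s$ of $\mathrm{Poi}(2s)$ samples, rejecting if there are too few. This retains at least half of its gap. Therefore $\mathrm{gap}_s(P,Q)\le10m^22^{-k}$. By Eq. (4), this is $\exp(-\Omega(\Lambda))$ when $C$ is large enough.

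### 3.2 Every pair has a noticeable gap

We show that the first $r$ moments of suitable statistics of $s$ samples reveal averages that ordinarily require about $rs$ samples. The price is a factor of $(s/r)^{O(r)}$ in accuracy. We then apply Hadamard's three-lines theorem, in the way it is used for population recovery in [11].

**Lemma 13** (a lower bound on the gap): *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for every $(m,\epsilon)$-pair and all integers $1\le r\le s/4$,*
$$\mathrm{gap}_s(P,Q)+e^{-s/6}\ge\exp\left(-C_\epsilon\cdot\left(r\ln\frac sr+\frac m{rs}\right)\right).$$

**Proof:** Denote the left-hand side by $\nu$, and let $\delta=4r\,(2e^4s/r)^r\,\nu$. It suffices to show that $\ln(1/\delta)=O_\epsilon(1+m/rs)$. We may assume that $\delta<1$.

Take $M\sim\mathrm{Poi}(s/2)$ samples, and let $X_i$ be the number of occurrences of $i$. For complex $|w|\le1$ and $|z|\le r/s$, consider the label-invariant statistic
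$$Z=\prod_i\left(1+z\cdot(1-w^{X_i})\right).$$
We have $|Z|\le e^{2rM/s}$. This is at most $e^{2r}$ if $M\le s$, and at most $e^{2r}2^{M-s}$ otherwise. Since $\mathrm E[2^{M-s}]\le e^{-s/6}$, conditioning on $M$ gives
$$|\mathrm E_P[Z]-\mathrm E_Q[Z]|\le2\nu e^{2r}.$$

By independence, $\mathrm E_P[Z]=\prod_i(1+zf_i)$, where $f_i=1-e^{-(1-w)sP(i)/2}$. Define $\tilde f_i$ in the same way for $Q$. Since $|f_i|\le\min\{2,sP(i)\}$, we have $|zf_i|\le1/2$ and $\sum_i|zf_i|\le r$, and likewise for $\tilde f_i$. Hence $|\mathrm E_P[Z]|\ge e^{-2r}$, and the ratio $\mathrm E_Q[Z]/\mathrm E_P[Z]$ is within $2\nu e^{4r}\le1/2$ of 1.

The logarithm of this ratio is therefore analytic and bounded by $4\nu e^{4r}$ on $|z|\le r/s$. Its $j^{\rm th}$ Taylor coefficient is $\pm\frac1j\sum_i(\tilde f_i^j-f_i^j)$. Cauchy's estimate gives
$$\Big|\sum_i(\tilde f_i^j-f_i^j)\Big|\le4j\,\nu e^{4r}(s/r)^j,$$
and the binomial formula then gives
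$$\Big|\sum_i(1-\tilde f_i)^r-\sum_i(1-f_i)^r\Big|\le\delta.\tag{6}$$

Let $x_i$ and $y_i$ be the weights in $P$ and $Q$, and let $\Delta(\zeta)=\sum_{i\in[m]}(e^{-\zeta y_i}-e^{-\zeta x_i})$. Eq. (6) says that $|\Delta(\zeta)|\le\delta$ for every $\zeta=(1-w)\,rs/2m$ with $|w|\le1$. Consequently, $|\Delta(1/\xi)|\le\delta$ whenever $\mathrm{Re}\,\xi\ge m/rs$.

The function $\Delta(1/\xi)$ is analytic and bounded by $2m$ on $\mathrm{Re}\,\xi>0$. Apply the three-lines theorem on the strip $u\le\mathrm{Re}\,\xi\le m/rs$ and let $u\to0$. This gives
$$|\Delta(\zeta)|\le2m\cdot\delta^{\min\{1,\,(rs/m)\cdot\mathrm{Re}(1/\zeta)\}}\qquad\text{whenever }\mathrm{Re}\,\zeta>0.$$

Both $\zeta_0=\epsilon$ and $\zeta_1=\epsilon+2\pi\sqrt{-1}$ satisfy $\mathrm{Re}(1/\zeta)\ge\epsilon/41$. Since the $x_i$'s are integers, they cancel in $\Delta(\zeta_0)-\Delta(\zeta_1)$. By Claim 9 and the Cauchy–Schwarz inequality,
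$$\mathrm{Re}\,(\Delta(\zeta_0)-\Delta(\zeta_1))=\sum_ie^{-\epsilon y_i}(1-\cos2\pi y_i)\ge\frac8e\sum_{i:y_i\le1/\epsilon}d(y_i)^2\ge\frac{2\epsilon^2m}e.$$
Hence $\delta^{\min\{1,\,\epsilon rs/41m\}}\ge\epsilon^2/2e$, as required. ■

To complete the proof of Theorem 3, let $r=\lceil\Lambda/\ell\rceil$. Since $\ell\le2\ln m$, Eq. (4) gives $\Lambda/\ell\ge1$ for $C\ge4$. Thus $r\le2\Lambda/\ell$ and $s/r\le\sqrt{\ell e^\ell}\le e^\ell$, which yields
$$r\ln\frac sr+\frac m{rs}\le3\Lambda.$$
By Eq. (4), taking $C$ large makes $\Lambda/s$ as small as we wish. In particular, $r\le s/4$ and $e^{-s/6}\le\frac12e^{-3C_\epsilon\Lambda}$. Hence every $(m,\epsilon)$-pair has gap at least $\frac12e^{-3C_\epsilon\Lambda}$.

### 3.3 Deriving Corollary 4

Write $\gamma=\gamma(m,\epsilon,s)$. With $T$ batches, any algorithm distinguishes $P$ from $Q$ with gap at most $T\cdot\mathrm{gap}_s(P,Q)$. So a tester needs $T\gamma\ge1/3$. This gives both the impossibility and the lower bound.

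For the upper bound, note that there are at most $4^m$ distributions over $[m]$ that are $m$-grained. Take a $(\gamma/10s)$-net inside the set of $\epsilon$-far distributions, of size $O(s/\gamma)^m$. For each grained $P$ and each $Q$ in the net, fix a set of equality patterns whose probabilities under $P$ and $Q$ differ by at least $\gamma$.

Using $O(\gamma^{-2}m\log(s/\gamma))=\exp(O(\Lambda))$ batches, estimate the probabilities of all these sets to within $\gamma/10$, with overall success probability $2/3$. Accept if and only if some grained $P$ agrees with all estimates to within $\gamma/10$. When the estimates are accurate, a grained input is accepted. A far input is rejected, since every grained $P$ is then off by at least $0.8\gamma$ on one of the sets.

## References

[1] N. I. Akhiezer. *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver and Boyd, 1965.

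[2] V. I. Arnold. Hyperbolic polynomials and Vandermonde mappings. *Functional Analysis and Its Applications*, Vol. 20, 1986.

[3] Tugkan Batu. *Testing properties of distributions*. PhD thesis, Cornell University, 2001.

[4] Clément L. Canonne, Sayantan Sen, and Joy Qiping Yang. Settling the complexity of testing grainedness of distributions, and application to uniformity testing in the Huge Object model. In *16th ITCS*, 2025.

[5] Alexander J. Gates. Finite-resolution information from collision statistics. arXiv:2606.01218, 2026.

[6] Oded Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. *ECCC*, TR16-015, 2016.

[7] Oded Goldreich and Dana Ron. A lower bound on the complexity of testing grained distributions. *Computational Complexity*, 2023.

[8] Yanjun Han and Jonathan Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

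[9] Wassily Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, Vol. 19, 1948.

[10] Weihao Kong and Gregory Valiant. Spectrum estimation from samples. *Annals of Statistics*, Vol. 45, 2017.

[11] Yury Polyanskiy, Ananda Theertha Suresh, and Yihong Wu. Sample complexity of population recovery. In *30th COLT*, 2017.

[12] Sofya Raskhodnikova, Dana Ron, Amir Shpilka, and Adam Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, Vol. 39, 2009.

[13] Robert Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[14] Gregory Valiant and Paul Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *43rd STOC*, 2011.

[15] Paul Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, Vol. 40, 2011.

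[16] Yihong Wu and Pengkun Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, Vol. 47, 2019.

## Appendix A: Why a slightly finer grain does not suffice

The far distribution in Theorem 2 cannot be $2m$-grained, or $rm$-grained for any constant $r$. The obstacle is arithmetic.

**Proposition 14** (small denominators): *Let $r\ge2$ be an integer. Let $P$ and $Q$ be $k$-twins such that $P$ is $m$-grained and $Q$ is $rm$-grained but not $m$-grained. Then $k+1\le(r-1)\log_2(2rm)$. In particular, $k\le\log_2m+1$ for $r=2$.*

**Proof:** Let $u_i=rmP(i)$ and $v_i=rmQ(i)$. The integer polynomial $f(z)=\sum_i(z^{v_i}-z^{u_i})$ vanishes at 1 along with its first $k$ derivatives. Hence it is divisible by $(1-z)^{k+1}$ in $\mathbb Z[z]$.

There is a prime power $q=p^a$ that divides $r$ but fails to divide some $v_i$. For every primitive $q^{\rm th}$ root of unity $\zeta$, the number $f(\zeta)=\sum_i(\zeta^{v_i}-1)$ has negative real part and absolute value at most $2rm$. The product of $1-\zeta$ over these roots is $p$. Thus $\prod_\zeta f(\zeta)$ is a nonzero integer divisible by $p^{k+1}$, and so $2^{k+1}\le(2rm)^{r-1}$. ■

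## Appendix B: Proof of Theorem 5

Let $D(u)=|\{i:P(i)>u\}|-|\{i:Q(i)>u\}|$. The best relabeling matches the probabilities in sorted order, and so the distance up to relabeling equals $\frac12\int_0^1|D(u)|\,du$.

**The upper bound.** We may assume that $k\ge\max\{6,n^{1/3}\}$. We use the following standard consequence of the Chebyshev–Markov–Stieltjes inequalities [1, Sec. 2.5].

*If two finitely supported positive measures $\mu$ and $\mu'$ on $\mathbb R$ have the same moments of orders $0,\ldots,2t$, then $|\mu((u,\infty))-\mu'((u,\infty))|\le\int h^2\,d\mu$ for every $u$ and every real polynomial $h$ of degree at most $t$ with $h(u)\ge1$.*

We apply it to the counting measures of the values $P(i)$ and $Q(i)$, with $t=3q$ and $q=\lfloor k/6\rfloor$. Fix $u\in(0,1)$, and let $b=\max\{2u,1/q\}$. Fewer than $q$ probabilities exceed $b$. The polynomial
$$R(x)=\prod_{i:P(i)>b}\left(1-\frac{(x-u)^2}{(P(i)-u)^2}\right)$$
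vanishes on all of them, equals 1 at $u$, and maps $[0,b]$ to $[0,1]$.

Next, write $x=b\sin^2\theta$ and $u=b\sin^2\phi$, with $\theta,\phi\in[0,\pi/2]$. Let $F(\psi)=(\sin(q\psi)/(q\sin\psi))^2$. Then $T(x)=F(\theta-\phi)+F(\theta+\phi)$ is a polynomial in $x$ of degree less than $q$, and $T(u)\ge1$. Since $|\sin(\theta\pm\phi)|\ge|\sin\theta-\sin\phi|$, on $[0,b]$ we have
$$0\le T(x)\le2\min\left\{1,\frac b{q^2(\sqrt x-\sqrt u)^2}\right\}.$$
Taking $h=R\cdot T$ gives
$$|D(u)|\le4\sum_i\min\left\{1,\frac{b^2}{q^4(\sqrt{P(i)}-\sqrt u)^4}\right\}.$$

We integrate the term of a single probability $p=P(i)$, substituting $v=\sqrt u$ and $du=2v\,dv$.

1. For $u\le1/2q$, the term is $\min\{1,q^{-6}(v-\sqrt p)^{-4}\}$, and it contributes $O(q^{-3/2}\sqrt p+q^{-3})$.
2. For $u>1/2q$ and $v\le2\sqrt p$, it is at most $\min\{1,64p^2q^{-4}(v-\sqrt p)^{-4}\}$, and it contributes $O(p/q)$.
3. For $u>1/2q$ and $v>2\sqrt p$, it is at most $64q^{-4}$.

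Summing over $i$, and using $\sum_i\sqrt{P(i)}\le\sqrt n$ and $n^{1/3}\le k<n$, we get
$$\int_0^1|D(u)|\,du=O\left(\sqrt{n/q^3}+n/q^3+1/q\right)=O\left(\sqrt{n/k^3}\right).$$

**The lower bound.** First consider
$$P(i)=\frac{1+\cos(2i\pi/n)}n\qquad\text{and}\qquad Q(i)=\frac{1+\cos((2i+1)\pi/n)}n.$$
The sum of a trigonometric polynomial of degree less than $n$ over $n$ equally spaced angles does not depend on their offset. Hence $P$ and $Q$ are $(n-1)$-twins. For $u\in(0,2/n)$, symmetry about the angle 0 shows that $D(u)$ is odd. So the distance up to relabeling is at least $1/n$. This settles the case $k\ge n/2C_0$, as well as the case of bounded $n$.

In the remaining case, monotonicity in $k$ lets us assume that $100n^{1/3}\le k<n/2C_0$. Apply Lemma 6 with $W=\lfloor n/2C_0\rfloor$ and $N=\lceil\sqrt{k^3/n}\rceil$, noting that $100\le N\le k$. It gives at most $n$ elements, of total weight $m\le2C_0nN$.

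The distributions $P(i)=y_i(0)/m$ and $Q(i)=y_i(\eta)/m$ are $k$-twins. Every relabeling of $P$ is $m$-grained, and so its distance from $Q$ is at least $W\eta/2m=\Omega(1/N)=\Omega(\sqrt{n/k^3})$. ■
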